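# Sharp Black-Box Bounds for Stronger Quality Guarantees in Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-bound methods that treat nonconvex constraints as additional objectives deliver almost feasible, ε-efficient solutions. Such a solution need not be nearly minimal among the points that satisfy the constraints equally well, and its image can be far from every nondominated point. We determine the cost of removing these two defects. The setting is a feasible problem on a box of fixed dimension $n\ge3$, with a fixed number of constraints, black-box functions with bounded first and second derivatives, and no constraint qualification. If all tolerances equal $\varepsilon$, the usual guarantee takes $\Theta(\varepsilon^{-n/2})$ queries in the worst case. Removing either defect takes $\Theta(\varepsilon^{-(n-1)})$ queries. Removing both costs no more for one constraint, but takes $\Theta(\varepsilon^{-(3n/2-2)})$ queries for two or more constraints if $n\ge4$. The lower bounds allow randomization and exact solutions of αBB subproblems with prescribed parameters. A deterministic subdivision algorithm attains them.

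## 1 Introduction and Motivation

The right-hand sides of constraints are often estimates. A decision maker may accept a slight change of them, but will then want a solution that is nearly optimal for the changed problem. It is also desirable that no criterion can be improved substantially for free. In this paper, we ask how expensive it is to guarantee these properties.

### 1.1 Quality Guarantees from Multiobjective Counterparts

Eichfelder, Klamroth and Niebling [4] minimize a function $f$ subject to nonconvex constraints $g_k\le0$ by passing to a multiobjective counterpart, in which the constraints become objectives. Their filtering branch and bound is designed to return ε-efficient solutions and an almost feasible solution [4, Theorem 4 and Lemma 9]. They obtain ε-minimality in a special case, and they point out that it can fail otherwise [4, Lemma 8 and Figure 4].

In the exact theory, there is always a solution that is both minimal for the constrained problem and efficient for the counterpart [4, Theorem 1]. The notion of ε-efficiency is a weak substitute for these two properties, since it only excludes an improvement by $\varepsilon$ in *all* criteria at once. Two closer substitutes suggest themselves:

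- The solution is feasible and ε-minimal after a shift of the right-hand side by at most $\delta$. This is a guarantee in the sense of backward error analysis.
- The solution is almost feasible and almost optimal, and its image lies within $\varepsilon$ of a nondominated point.

### 1.2 A Motivating Example

*Example 1* Minimize $x_1$ over $[0,1]^n$ subject to $\delta(3-4x_1)\le0$, where $\delta\le\varepsilon$. Let $x$ be a proposed solution. Lowering $x_1$ by $\varepsilon$ raises the constraint function by only $4\delta\varepsilon$. A hidden well of this depth would therefore contain a point that is better by $\varepsilon$ and violates the constraint no more than $x$ does. Bounded second derivatives permit wells with a radius of order $\sqrt{\delta\varepsilon}$. A slab of width $\varepsilon$ has room for about $\varepsilon(\delta\varepsilon)^{-n/2}$ of them.

We will show that this count is the exact worst-case order for each of the two guarantees.

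### 1.3 Related Literature

The order $\varepsilon^{-n/2}$ for global optimization with bounded second derivatives is classical, as is the technique of hiding bumps from an algorithm [7, 9]. Instance-dependent lower bounds for certified Lipschitz optimization are given in [1]. Our Proposition 1 uses the same kind of local perturbation.

Deterministic methods for nonconvex multiobjective problems, such as [8] and the enclosure methods surveyed in [3], certify ε-efficiency in the sense described above. For constrained problems, convergent upper bounds are obtained in [5, 6] under regularity assumptions. Tuy's essential ε-optimality [10] compares a feasible point with the minimal value of a *tightened* problem. In our first guarantee, feasibility and ε-minimality refer to the *same* right-hand side.

For convex simple bilevel problems, Zhang et al. [12] show that zero-respecting first-order methods cannot approximate the optimal value from both sides, and they turn to a weak guarantee. Like [10, 12], our algorithm searches over levels of the objective. The function in Lemma 3 is a finite version of the counterexamples to Sard's theorem that go back to Whitney [11]. We are not aware of earlier matching complexity bounds for the two stronger guarantees or their combination.

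### 1.4 Contribution

Section 2 defines the guarantees and states the main result, Theorem 1. For fixed $n\ge3$ and $\delta\le\varepsilon$, either stronger guarantee multiplies the classical cost $\delta^{-n/2}$ by $\varepsilon^{1-n/2}$. If $n\ge4$ and there are at least two constraints, asking for both multiplies it by this factor a second time.

The lower bounds are proved in Section 3. There we also give one fixed smooth problem with a Slater point on which the exponent $n-1$ is necessary for deterministic algorithms, up to logarithms. Section 4 presents a bisection algorithm, and Section 5 uses it as a post processing step to match the lower bounds. Section 6 concludes.

## 2 Definitions and Notations

Let $X=[0,1]^n$. Let $\mathcal C$ be the class of twice continuously differentiable functions $u$ with $\|\nabla u\|\le1$ and $\|\nabla^2u\|\le1$ on $X$, in the Euclidean and the spectral norm. An *instance* is a tuple $h=(f,g_1,\dots,g_r)\in\mathcal C^{1+r}$ for which
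$$\min_{x\in X} f(x)\quad\text{s.t.}\quad G(x):=\max_{k=1,\dots,r}g_k(x)\le0 \tag{P}$$
is feasible. We write $f^*$ for the minimal value and $G^+:=\max\{G,0\}$.

Throughout, $n$ and $r$ are fixed, and $0<\delta\le\varepsilon\le\varepsilon_0$ with a sufficiently small $\varepsilon_0=\varepsilon_0(n,r)$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $n$ and $r$.

### 2.1 Quality Guarantees

The multiobjective counterpart of (P) is $\min_{x\in X}h(x)$. Inequalities between vectors hold componentwise, and $e=(1,\dots,1)^T$. A point $x$ is *efficient* if no $y\in X$ satisfies $h(y)\le h(x)$ and $h(y)\ne h(x)$. It is *ε-efficient* if no $y\in X$ satisfies $h(y)\le h(x)-\varepsilon e$. By compactness, for every $x$ there is an efficient $y$ with $h(y)\le h(x)$.

**Definition 1** A point $x\in X$ with $G(x)\le\delta$ satisfies

- **(W)** if $f(x)<f^*+\varepsilon$ and $x$ is ε-efficient;
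- **(M)** if $f(x)<f(y)+\varepsilon$ for all $y\in X$ with $G(y)\le G^+(x)$;
- **(E)** if $f(x)<f^*+\varepsilon$ and $\|h(x)-h(y)\|_\infty<\varepsilon$ for some efficient $y$.

Each of (M) and (E) implies (W). Guarantee (M) says that $x$ is exactly feasible and ε-minimal for the right-hand side $G^+(x)\in[0,\delta]$.

### 2.2 Queries and Complexity

An *evaluation* returns the values and gradients of $h$ at a chosen point. For the lower bounds we allow more.

**Definition 2** A *query* is a map $\pi\colon\mathcal C^{1+r}\to X$ such that $\pi(h')=\pi(h)$ whenever $h'=h$ on a neighborhood of $\pi(h)$. Its answer is the point $\pi(h)$ together with the germ of $h$ at this point.

Constant maps are queries. So is the map that returns the minimizer of
$$\max_{i\in I}\Big(h_i(x)+\tfrac{\alpha_i}{2}(\underline x-x)^T(\overline x-x)-p_i\Big)$$
over a subbox $[\underline x,\overline x]$, for prescribed $I$, $p_i$ and $\alpha_i>1$. Indeed, this function is strictly convex, so a local minimizer is the unique global one. The convex subproblems in [4] have this form. Information taken from formulas for $h$, for example by interval arithmetic, lies outside the model.

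A guarantee has *complexity* $\Theta(T)$ if the following two statements hold. Some deterministic algorithm attains it on every instance with $O(T)$ evaluations. Every randomized algorithm that attains it with probability at least $2/3$ on every instance needs $\Omega(T)$ queries in the worst case. Computations between queries are not counted.

**Theorem 1** *Let $n\ge3$, $r\ge1$ and $0<\delta\le\varepsilon\le\varepsilon_0$.*

*(i) The complexity of (W) is $\Theta(\delta^{-n/2})$.*

*(ii) The complexities of (M) and of (E) are $\Theta(\delta^{-n/2}\varepsilon^{1-n/2})$. For $r=1$, this is also the complexity of (M) and (E) together.*

*(iii) For $r\ge2$ and $n\ge4$, the complexity of (M) and (E) together is $\Theta(\delta^{-n/2}\varepsilon^{2-n})$.*

Part (i) is the classical bound and serves as a reference. For $\delta=\varepsilon$, the three exponents are $n/2$, $n-1$ and $3n/2-2$.

## 3 Lower Bounds

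Fix a smooth function $\chi\colon\mathbb R^n\to[0,1]$ with $\chi(0)=1$ and support in the unit ball. Choose $B\ge1$ with $\|\nabla\chi\|,\|\nabla^2\chi\|\le B$. A *well* with center $z$, radius $\rho\le1$ and depth $d=\rho^2/(2B)$ is the function $d\,\chi((\cdot-z)/\rho)$. Its gradient and Hessian have norm at most $1/2$.

In the instances below, constraints that are not mentioned are identically $-1$. We write $x=(x_1,x')$.

### 3.1 Hidden Wells

**Lemma 1** *Let $h^0\in\mathcal C^{1+r}$, and let $h^1,\dots,h^N$ be instances with $h^\nu=h^0$ outside pairwise disjoint closed sets $Z_\nu$. Suppose that no point is a correct output for more than $N/4$ of these instances. Then a randomized algorithm that makes at most $T$ queries and succeeds with probability at least $2/3$ on each of them has $T\ge N/3$.*

*Proof* Fix the random choices and run the algorithm on $h^0$ for at most $T$ queries. The returned points meet at most $T$ of the sets $Z_\nu$. For all other $\nu$, the run on $h^\nu$ is identical and has the same output. Hence the algorithm succeeds on at most $T+N/4$ instances. Taking expectations gives $2N/3\le T+N/4$. ∎

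For the lower bound in Theorem 1(i), let $f=0$ and subtract a single well of depth $2\delta$ from $g_1\equiv2\delta$. There is room for $\Omega(\delta^{-n/2})$ disjoint wells, and a correct output must lie in the chosen one.

For the stronger guarantees one well is not enough, because the algorithm may choose the level $x_1$ of its output. We therefore use periodic chains of wells. Given $0<\beta\le4\varepsilon$, set
$$w=10^6B\varepsilon,\qquad d=2\beta w,\qquad\rho=\sqrt{2Bd}.$$
Then $\rho\le4000B\varepsilon$, and so $\varepsilon+\rho\le w/100$. We may assume that $w\le1/10$.

**Lemma 2** *Let $P_0,\dots,P_{M-1}\subseteq[0,1]^{n-1}$ be disjoint translates of a closed box with volume $A$ and edges of length at least $3\rho$. Then there are*
$$N=\Omega\big(A\beta^{-n/2}\varepsilon^{1-n/2}\big)$$
*smooth functions $b_\nu\colon\mathbb R^n\to[0,d]$ whose gradients and Hessians have norm at most $1/2$, and which vanish outside pairwise disjoint closed sets $Z_\nu$, such that:*

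*(a) For all $\nu$, all $i$ and all $y_1\in[1/4,1]$, there is a $z\in[0,1]\times P_i$ with $z_1\le y_1-\varepsilon$ and $b_\nu(z)\ge\beta(y_1-z_1)$.*

*(b) For every $t\in\mathbb R$, at most $N/4$ of the sets $Z_\nu$ contain a point $y$ with $|y_1-t|<\varepsilon$.*

*Proof* Write $P_i=P_0+v_i$. Pack at least $A(6\rho)^{1-n}$ non-overlapping cubes of side $3\rho$ into $P_0$, and let $\Gamma$ be the set of their centers. Let $L=\lfloor w/(3\rho)\rfloor\ge33$. For $\nu=(k,q)\in\{0,\dots,L-1\}\times\Gamma$, let $b_\nu$ be the sum of the wells of radius $\rho$ with centers
$$(kw/L+jw,\ q+v_i),\qquad j\in\mathbb Z,\quad i=0,\dots,M-1.$$
Let $Z_\nu$ be the union of the corresponding closed balls. All these balls are disjoint. Moreover $N\ge Aw(6\rho)^{-n}$, which has the stated order.

For (a), take a center $z$ with $z'\in P_i$ and $y_1-2w<z_1\le y_1-w$. Then $z_1\ge0$ and $b_\nu(z)=2\beta w$.

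In (b), the number $kw/L$ must lie, modulo $w$, in an interval of length $2(\varepsilon+\rho)\le w/50$. This holds for at most $L/50+1\le L/4$ values of $k$. ∎

### 3.2 One Guarantee at a Time

**Theorem 2** *For $n\ge2$ and $r\ge1$, each of (M) and (E) requires $\Omega(\delta^{-n/2}\varepsilon^{1-n/2})$ queries.*

*Proof* Apply Lemma 2 with $\beta=4\delta$ and the single box $P_0=[0,1]^{n-1}$. Define $h^\nu$ by
$$f(x)=x_1,\qquad g_1(x)=\delta(3-4x_1)-b_\nu(x),$$
and let $h^0$ be Example 1. Each $h^\nu$ is an instance.

Let $y\notin Z_\nu$ with $y_1\ge1/4$. The point $z$ from (a) satisfies $f(z)\le f(y)-\varepsilon$ and
$$g_1(z)=g_1(y)+\beta(y_1-z_1)-b_\nu(z)\le g_1(y).$$
Hence $y$ is not efficient and does not satisfy (M).

Now let $x$ be a correct output. From $g_1(x)\le\delta$ and $d=8\delta w$ we get $x_1\ge1/2-2w\ge1/4+\varepsilon$. In case (M), it follows that $x\in Z_\nu$. In case (E), there is an efficient $y$ with $|y_1-x_1|<\varepsilon$, and this $y$ lies in $Z_\nu$. By (b), the point $x$ is correct for at most $N/4$ instances, and Lemma 1 applies. ∎

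These instances depend on the tolerances. The next result shows that the exponent $n-1$ also occurs on a fixed problem. Let $\omega(t)=c\,\mathrm{sgn}(t)\exp(-1/|t|)$ and $\omega(0)=0$, where $c>0$ is so small that $|\omega'|,|\omega''|\le1/2$.

**Proposition 1** *Let $n\ge2$, $r=1$ and $\delta=\varepsilon$. A deterministic algorithm that attains (M) on all instances, or (E) on all instances, makes $\Omega\big((\varepsilon\ln^2(1/\varepsilon))^{-(n-1)}\big)$ queries on*
$$\min_{x\in X}x_1\quad\text{s.t.}\quad\omega(1/2-x_1)\le0.$$

*Proof* Let $x$ be the output, $\lambda=\ln(c/\varepsilon)$ and $\rho=18B\varepsilon\lambda^2$. Either guarantee gives $-\varepsilon<1/2-x_1\le1/\lambda$.

The derivative $\omega'(s)=cs^{-2}\exp(-1/|s|)$ increases with $|s|$ for $|s|\le1/2$. For small $\varepsilon$ we have $(1/\lambda+3\rho)^{-1}\ge\lambda-1$. Therefore $\omega'(s)\le3\varepsilon\lambda^2$ whenever $|s|\le1/\lambda+3\rho$.

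Subtract from the constraint a well of radius $\rho$ with center $z\in X$, where $z_1=x_1-2\rho$. Its depth is $9\varepsilon\lambda^2\rho$. Every $y$ with $|y_1-x_1|<\varepsilon$ lies outside the well and has $0<y_1-z_1<3\rho$. In the perturbed instance we thus have $g_1(z)\le g_1(y)$ and $f(z)<f(y)$, and also $f(z)\le f(x)-\varepsilon$. So $x$ violates both (M) and (E) there.

Consequently, every such ball contains a point returned by a query. Among these balls, $\Omega(\rho^{1-n})$ are pairwise disjoint. ∎

### 3.3 Both Guarantees Together

To gain a second factor, we need an objective that takes about $1/\varepsilon$ separated values on plateaus which fill a fixed fraction of the box. Three variables suffice for this.

**Lemma 3** *There is a constant $c_0>0$ with the following property. For every $M=8^k$, $k\ge1$, there are a smooth function $F$ on $\mathbb R^3$ with $\|\nabla F\|,\|\nabla^2F\|\le1$ and disjoint cubes $C_0,\dots,C_{M-1}\subseteq[0,1]^3$ with a common side of at least $2^{-k-1}$ such that, with $\gamma=c_0/M$,*
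$$F=i\gamma\ \text{ on }C_i,\qquad0\le F\le(M-1)\gamma.$$

*Proof* The cube of level $0$ is $[0,1]^3$. To obtain level $j$, split each cube of level $j-1$ into its eight octants and shrink them concentrically by the factor $1-2^{-j/2}/8$. Label the eight resulting cubes $C$ by digits $a(C)\in\{0,\dots,7\}$.

Since $\sum_{j\ge1}2^{-j/2}/8<1/2$, cubes of level $j$ have side at least $2^{-j-1}$. Each of them has distance at least $8^{-j/2}/32$ from the boundary of its octant. Hence there is a smooth cutoff $\chi_C$ with values in $[0,1]$ that equals $1$ on $C$, is supported in the interior of the octant, and has first and second derivatives of size $O(8^j)$. Set
$$F=c_0\sum_{j=1}^k\ \sum_{C\text{ of level }j}a(C)\,8^{-j}\chi_C .$$

The derivatives of $\chi_C$ vanish except on the open octant minus $C$, and these sets are pairwise disjoint over all levels. The derivative bounds therefore hold for a $c_0$ that does not depend on $k$. On the cubes of level $k$, the function $F/c_0$ takes each value $\sum_{j=1}^ka_j8^{-j}$ exactly once. These are the numbers $i/M$, and the largest of them bounds $F/c_0$ everywhere. ∎

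**Theorem 3** *For $n\ge4$ and $r\ge2$, attaining (M) and (E) together requires $\Omega(\delta^{-n/2}\varepsilon^{2-n})$ queries.*

*Proof* Take the largest $M=8^k$ with $\gamma=c_0/M\ge\varepsilon$. Then $M=\Theta(1/\varepsilon)$ and $M\ge8$. We regard $F$ as a function of $(x_2,x_3,x_4)$.

Let $C_i'$ be the cube concentric with $C_i$ of half its side, and let $P_i=C_i'\times[0,1]^{n-4}$. Choose a smooth function $p$ of the same three variables, with values in $[0,1]$, that is $0$ on all $C_i'$ and $1$ outside $\bigcup_iC_i$. Its first and second derivatives can be taken of size $O(4^k)$. Set
$$\kappa=4\delta/M,\qquad\beta=8\kappa,\qquad\psi=3\delta-\kappa F/\gamma+\kappa p .$$
The derivatives of $\psi$ are $O(\delta)$. On $P_i$ we have $F=i\gamma$ and $\psi=3\delta-\kappa i$. For arbitrary $x'$ and $i(x'):=\lfloor F(x')/\gamma\rfloor$, it holds that
$$F(x')\ge i(x')\gamma,\qquad\psi(x')\ge3\delta-\kappa\,i(x'). \tag{1}$$
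On the cubes $C_i$, the second inequality follows from $p\ge0$. Elsewhere it follows from $p=1$.

Lemma 2 applies, since $\beta\le4\varepsilon$ and the edges of $P_i$ have length $\Omega(\varepsilon^{1/3})$. With $A=\Omega(\varepsilon)$ and $\beta=\Theta(\delta\varepsilon)$, it gives $N=\Omega(\delta^{-n/2}\varepsilon^{2-n})$. Define $h^\nu$ by
$$f=F(x'),\qquad g_1=\psi(x')+\beta(1-x_1)-b_\nu(x),\qquad g_2=x_1-2,$$
and obtain $h^0$ by omitting $b_\nu$. These functions belong to $\mathcal C$, and all points of $\{1\}\times P_{M-1}$ are feasible.

Let $x$ satisfy (M) and (E) for $h^\nu$, and let $i=i(x')$. By (1), $3\delta-\kappa i\le g_1(x)+d<3\delta$, so $i\ge1$.

We first show that (M) forces $x_1>1/2$. Otherwise take $y\in\{1\}\times P_{i-1}$. Then $f(y)\le f(x)-\varepsilon$. Using (1), $\kappa=\beta/8$ and $d\le\beta/4$, we get
$$g_1(y)\le\psi(x')+\kappa\le g_1(x)-\beta/2+d+\kappa\le g_1(x).$$
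All other constraints are negative, so $G(y)\le G^+(x)$. This contradicts (M).

By (E) and the form of $g_2$, there is an efficient $y$ with $|y_1-x_1|<\varepsilon$. In particular $y_1\ge1/4$. Suppose that $y\notin Z_\nu$, and take $z$ from (a) for the box $P_{i(y')}$. Then (1) yields $f(z)\le f(y)$ and $g_1(z)\le g_1(y)$, while $g_2(z)<g_2(y)$. This contradicts the efficiency of $y$.

Thus $y\in Z_\nu$. Property (b) and Lemma 1 complete the proof. ∎

## 4 A Weighted Bisection Algorithm

Covering all of $X$ with models of accuracy $\delta\varepsilon$ would take $\Theta((\delta\varepsilon)^{-n/2})$ evaluations. To save a factor $\varepsilon$, we narrow an interval of objective values while the accuracy increases. The interval is split according to the volume of the corresponding part of $X$.

### 4.1 Box Generation and Weights

From now on, a *cube* is a closed dyadic subcube of $X$. For a cube $Q$ with midpoint $m_Q$ and side $\rho$, and for $u\in\mathcal C$, let
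$$u_Q(y)=u(m_Q)+\nabla u(m_Q)^T(y-m_Q).$$
Then $|u-u_Q|\le n\rho^2/8$ on $Q$. For a maximum of functions, the model is the maximum of their models. For $\eta\le1$, let $\rho(\eta)=\Theta(\sqrt\eta)$ be the largest side for which this error bound is at most $\eta$. Set
$$\sigma=\frac{\varepsilon}{4(r+1)}.$$

The algorithm takes the following input:

- a convex combination $u$ of the components of $h$;
- a violation measure $\theta$, which is the maximum of $0$ and some components of $h$ shifted by constants;
- a point $x^0$ with $\theta(x^0)=0$, and a budget $0<\Delta\le\sigma$;
- a list $\mathcal K$ of distinct cubes with a common side $\rho_0\le\rho(\sigma)$ and known models, which covers $\{y\in X\mid\theta(y)<\Delta\}$.

Let $V$ be the total volume of $\mathcal K$. With $R=\sqrt n+1$, define the intervals
$$H_K=u_K(K)+[-6\sigma,6\sigma]\ \subseteq\ [a_0,b_0]:=u(x^0)+[-R,R],\qquad K\in\mathcal K .$$
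Let $\mu$ be the probability measure with density
$$\frac1{4R}\mathbf 1_{[a_0,b_0]}+\frac1{2V}\sum_{K\in\mathcal K}\frac{\operatorname{vol}K}{|H_K|}\mathbf 1_{H_K}.$$
No further evaluations are needed to compute $\mu$. The next lemma shows that $\mu$ controls the volume of slabs.

**Lemma 4** *Let $I$ be a closed interval with $|I|\ge\sigma$, and let $\rho\le\rho_0$. The cubes $Q\subseteq K\in\mathcal K$ of side $\rho$ on which $u_K$ takes a value within $5\sigma$ of $I$ have total volume $O((1+\rho/\sigma)V\mu(I))$.*

*Proof* If $K$ contains such a cube, then $\lambda_K:=|I\cap H_K|\ge\sigma$. On all such cubes in $K$, the values of $u_K$ lie in one interval of length
$$T=\lambda_K+10\sigma+2\sqrt n\rho=O((1+\rho/\sigma)\lambda_K).$$
Let $\Lambda=|u_K(K)|=\rho_0\|\nabla u(m_K)\|_1$. By Fubini's theorem in the direction of the largest partial derivative, these cubes occupy at most the fraction
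$$\min\{1,nT/\Lambda\} \tag{2}$$
of $K$, which is read as $1$ if $\Lambda=0$. Since $|H_K|=\Lambda+12\sigma$, this fraction is at most
$$\frac{nT+12\sigma}{|H_K|}=O\Big((1+\rho/\sigma)\frac{\lambda_K}{|H_K|}\Big).$$
Multiply by $\operatorname{vol}K$ and sum over $K$. ∎

### 4.2 The Algorithm

Set
$$J=\lceil\log_2(4R/\sigma)\rceil,\qquad\eta_j=\tfrac1{48}\Delta\,2^{-j}2^{-(J-j)/8},\qquad\rho_j'=\min\{\rho_0,\rho(\eta_j)\}.$$

---

**Algorithm 1** Weighted bisection

**INPUT:** $u,\theta,x^0,\Delta,\mathcal K$

**OUTPUT:** a point $x$ and a margin $D$

1. Set $[a,b]\leftarrow[a_0,b_0]$, $x\leftarrow x^0$, $\ell\leftarrow\Delta$ and $j\leftarrow0$.
2. If $b-a\le\sigma$, return $x$ and $D=\ell-\theta(x)$.
3. Choose $c\in(a,b)$ with $\mu([a,c])=\mu([c,b])$.
4. Let $\mathcal L_j$ consist of the cubes $Q\subseteq K\in\mathcal K$ of side $\rho_j'$ with $u_K(Q)\cap[a,b]\ne\emptyset$. If $\rho_j'<\rho_0$, evaluate $h$ at their midpoints.
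5. For each $Q\in\mathcal L_j$, solve the linear program $\min\{\theta_Q(y)\mid y\in Q,\ a\le u_K(y)\le c\}$. Let $v$ be the least value, attained at $z$. If all programs are infeasible, let $v=\infty$.
6. Set $t\leftarrow(\ell+\theta(x))/2$. If $v\le t$, set $b\leftarrow c$ and $x\leftarrow z$, and evaluate $h$ at $z$. Otherwise set $a\leftarrow c$ and $\ell\leftarrow t-\eta_j$.
7. Increase $j$ by one and go to line 2.

---

**Lemma 5** *Algorithm 1 stops after at most $J$ passes. Let $I^*$ be the interval $[a,b]$ at the beginning of the last pass. Then:*

*(a) $\theta(x)+D\le\Delta$ and $D=\Omega(\sigma\Delta)$.*

*(b) Every $y\in X$ with $\theta(y)<\theta(x)+D$ satisfies $u(y)>u(x)-3\sigma$.*

*(c) $|I^*|>\sigma$, $\mu(I^*)\le4D/\Delta$, and $u(x)$ lies within $\sigma$ of $I^*$.*

*Proof* In line 2 we have $2^{-j}=\mu([a,b])\ge(b-a)/(4R)$. This gives termination with $j\le J$.

Let $Y(s)=\bigcup_{K\in\mathcal K}\{y\in K\mid u_K(y)\le s\}$. We claim that in line 2
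$$x\in Y(b),\qquad\theta\ge\ell\ \text{ on }Y(a),\qquad\ell\le\Delta,$$
$$\ell-\theta(x)\ge2^{-j}\Big(\Delta-\sum_{i<j}2^{i+1}\eta_i\Big)\ge2^{-j-1}\Delta. \tag{3}$$
The last inequality holds because $\sum_{k\ge1}2^{-k/8}<12$. The other claims hold initially, since $Y(a_0)=\emptyset$.

Consider one pass. If $v\le t$, then $z\in Y(c)$ and $\theta(z)\le t+\eta_j$. If $v>t$, every point of $Y(c)$ lies in $Y(a)$ or is feasible for one of the linear programs. As $t\le\ell$, we get $\theta\ge t-\eta_j$ on $Y(c)$. In both cases, the new gap $\ell-\theta(x)$ is at least half the old gap minus $\eta_j$. This proves the claims, and (a) follows.

At termination, a point $y$ with $\theta(y)<\ell$ is covered by $\mathcal K$ and does not lie in $Y(a)$. Hence $u(y)>a-\sigma$. Together with $u(x)\le b+\sigma\le a+2\sigma$, this gives (b).

Taking $y=x$ shows that $u(x)$ lies within $\sigma$ of $[a,b]\subseteq I^*$. Finally, $\mu(I^*)=2^{1-j}\le4D/\Delta$ by (3). ∎

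### 4.3 The Number of Evaluations

**Theorem 4** *Suppose that $n\ge4$, or that $n=3$ and $\mathcal K$ consists of all cubes of side $\rho(\sigma)$. Then Algorithm 1 makes*
$$O\big(V\Delta^{-n/2}\sigma^{1-n/2}+\log(1/\sigma)\big)$$
*evaluations.*

*Proof* Line 6 accounts for at most $J$ evaluations. Line 4 makes evaluations only if $\rho_j'=\rho(\eta_j)$. Consider such a pass, and put $k=J-j$, $I=[a,b]$ and $s=\mu(I)=2^{-j}$. Then
$$s=\Theta(\sigma2^k),\qquad\eta_j=\Theta(\Delta\sigma2^{7k/8}),\qquad\rho_j'/\sigma=O(2^{k/2}).$$
By Lemma 4, the cubes of $\mathcal L_j$ have total volume $O(2^{k/2}Vs)$. Hence
$$|\mathcal L_j|=O\big(V\Delta^{-n/2}\sigma^{1-n/2}\,2^{k(3/2-7n/16)}\big).$$
For $n\ge4$, the last factor is summable over $k$.

Now let $n=3$, so that $V=1$ and $\rho_0=\rho(\sigma)$. It suffices to show that $\mathcal L_j$ has total volume $O(s)$. The last factor then becomes $2^{k(1-21/16)}$, which is summable.

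The cubes with $u_K(Q)\subseteq I$ have total volume $O(s)$, by Lemma 4 applied with a side $\rho\le\sigma$. On each remaining cube, $u_K$ is nonconstant and takes the value $t$ for an endpoint $t$ of $I$. By (2), these cubes occupy a fraction $O(\rho_j'/\rho_0)=O(\sqrt s)$ of $K$. It therefore remains to show that
$$\mathcal K_t=\{K\in\mathcal K\mid t\in u_K(K)\}$$
has total volume $O(\sqrt s)$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{\mathcal K_t}\operatorname{vol}K\Big)^2\le\Big(\sum_{\mathcal K_t}\frac{\operatorname{vol}K}{|H_K|}\Big)\Big(\sum_{\mathcal K_t}|H_K|\operatorname{vol}K\Big). \tag{4}$$
The first factor is at most $2s/\sigma$, because $|I\cap H_K|\ge\sigma$. We show that the second is $O(\sigma)$.

Let $\gamma_K=\|\nabla u(m_K)\|_\infty\le1$, and assign $K$ to a coordinate direction in which this norm is attained. For $K\in\mathcal K_t$ we have $|u(m_K)-t|\le n\rho_0\gamma_K/2$. Take $K,K'\in\mathcal K_t$ that are assigned to the same direction and whose midpoints lie on a line in this direction, at distance $\xi\ge2n\rho_0$. If $\gamma_K\ge\gamma_{K'}$, Taylor's formula yields
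$$\gamma_K\xi-\xi^2/2\le|u(m_K)-u(m_{K'})|\le n\rho_0\gamma_K\le\gamma_K\xi/2 .$$
Thus $\xi\ge\gamma_K$.

Split the cubes that are assigned to one line into $2n$ classes according to their position modulo $2n$. Within a class, the segments of length $\gamma_K$ centered at the points $m_K$ do not overlap, and they lie in a segment of length $2$. So $\sum\gamma_K\le4n$ on each of the $n\rho_0^{1-n}$ lines, and
$$\sum_{\mathcal K_t}\gamma_K\operatorname{vol}K\le4n^2\rho_0.$$
Since $|H_K|\le n\rho_0\gamma_K+12\sigma$, the second factor in (4) is $O(\rho_0^2+\sigma)=O(\sigma)$. ∎

## 5 Post Processing: From ε-Efficiency to the Stronger Guarantees

We now prove the upper bounds in Theorem 1. Let
$$\Delta=\frac{\delta}{4(r+1)}\le\sigma,$$
and let $\mathcal K_0$ consist of all cubes of side $\rho(\sigma)$. Their models cost $O(\varepsilon^{-n/2})$ evaluations.

### 5.1 A Starting Point

Evaluate $h$ on all cubes $Q$ of side $\rho(\Delta)$, which takes $O(\delta^{-n/2})$ evaluations. Minimize $f_Q(y)$ over all pairs $(Q,y)$ with $y\in Q$ and $G_Q(y)\le\Delta$. Every minimal solution of (P) is admissible here, so the resulting point $x^0$ satisfies
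$$G(x^0)\le2\Delta,\qquad f(x^0)\le f^*+2\Delta. \tag{5}$$
A point $y$ with $h(y)\le h(x^0)-\varepsilon e$ would be admissible with a smaller model value, because $\varepsilon>2\Delta$. Hence $x^0$ satisfies (W). This completes the proof of Theorem 1(i).

### 5.2 Minimality for a Shifted Right-Hand Side

Run Algorithm 1 with $u=f$, $\theta=\max\{0,G-G^+(x^0)\}$, the point $x^0$, the budget $\Delta$ and the list $\mathcal K_0$. Let $x^1$ and $D$ be the output.

**Lemma 6** *Every $x\in X$ with $G(x)<G(x^1)+D$ and $f(x)<f(x^1)+\sigma$ satisfies (M) and $f(x)>f(x^1)-3\sigma$.*

*Proof* We have $\theta(x)<\theta(x^1)+D\le\Delta$. By (5), it follows that $G(x)<3\Delta\le\delta$. If $G(y)\le G^+(x)$, then $\theta(y)\le\theta(x)$, and Lemma 5(b) gives
$$f(y)>f(x^1)-3\sigma>f(x)-4\sigma\ge f(x)-\varepsilon .$$
This proves (M). The choice $y=x$ gives the second assertion. ∎

In particular, $x^1$ satisfies (M). By Theorem 4, the total cost is $O(\delta^{-n/2}\varepsilon^{1-n/2})$.

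### 5.3 Closeness to a Nondominated Point

For $q\in X$, define
$$\bar u=\frac1{r+1}\sum_ih_i,\qquad\theta^q=\max\Big\{0,\ \max_i\big(h_i-h_i(q)\big)\Big\}.$$
Let $x$ be the output of a run with $u=\bar u$, $\theta=\theta^q$ and starting point $q$. If $h(y)\le h(x)$, then $\theta^q(y)\le\theta^q(x)$. Lemma 5(b) therefore shows that
$$h(y)\le h(x)\ \Longrightarrow\ \|h(x)-h(y)\|_1<3(r+1)\sigma<\varepsilon. \tag{6}$$
This applies in particular to an efficient $y$ with $h(y)\le h(x)$.

Take $q=x^0$, the budget $\Delta$ and the list $\mathcal K_0$. By (5) and Lemma 5(a), $G(x)<3\Delta$ and $f(x)<f^*+3\Delta$. Thus $x$ satisfies (E), again at cost $O(\delta^{-n/2}\varepsilon^{1-n/2})$.

For $r=1$, the same point satisfies (M). If $g_1(x)\le0$, this follows from $f(x)<f^*+\varepsilon$. Otherwise it follows from (6). Together with Theorem 2, this proves Theorem 1(ii).

### 5.4 Combining the Two Steps

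Let $n\ge4$, and let $x^1$, $D$, $\mu$ and $I^*$ come from the run in Section 5.2. By Lemma 6, every $y$ with $\theta^{x^1}(y)<D$ satisfies (M) and $|f(y)-f(x^1)|<3\sigma$. If $y\in K\in\mathcal K_0$, then $f_K(y)$ lies within $5\sigma$ of $I^*$, by Lemma 5(c).

Choose a dyadic side in $(\sigma/2,\sigma]$. Let $\mathcal K_1$ consist of the cubes $Q\subseteq K\in\mathcal K_0$ with this side on which $f_K$ takes a value within $5\sigma$ of $I^*$. This list covers $\{\theta^{x^1}<D\}$. By Lemmas 4 and 5(c), its volume is $V_1=O(D/\Delta)$. Its models cost $O(\varepsilon^{-n})$ evaluations, which is $O(\delta^{-n/2}\varepsilon^{2-n})$ because $n\ge4$ and $\delta\le\varepsilon$.

Run Algorithm 1 with $\bar u$, $\theta^{x^1}$, the point $x^1$, the budget $D$ and the list $\mathcal K_1$. The output $x^2$ has $\theta^{x^1}(x^2)<D$, so it satisfies (M). In particular, $f(x^2)<f^*+\varepsilon$. By (6), it also satisfies (E).

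Since $D=\Omega(\sigma\Delta)$, the main term in Theorem 4 is
$$V_1D^{-n/2}\sigma^{1-n/2}=O\big(\Delta^{-1}D^{1-n/2}\sigma^{1-n/2}\big)=O\big(\delta^{-n/2}\varepsilon^{2-n}\big).$$
Together with Theorem 3, this proves Theorem 1(iii). ∎

## 6 Conclusions

The quality guarantee of a filtering branch and bound can be strengthened without a constraint qualification, and Theorem 1 gives the exact worst-case order of the cost in the black-box model. For $n\ge3$ and $\delta=\varepsilon$, either stronger guarantee raises the exponent from $n/2$ to $n-1$, whatever rules are used for branching, selection and local search. For $n\ge4$ and at least two constraints, a solution that is both nearly minimal and nearly nondominated has exponent $3n/2-2$. When $n\ge5$, this exceeds the cost of evaluating all functions on a grid of mesh $\varepsilon$.

The hard instances have constraints with small gradients, so a quantitative constraint qualification may permit faster methods. We have not treated $n\le2$ or $\delta>\varepsilon$. The exact order for both guarantees together with $n=3$ and $r\ge2$ remains open.
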